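# BEYOND THE FITTING WINDOW: A SHARP TRANSFER EXPONENT FOR EARLY LORA SUBSPACES IN LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Input directions fitted to the beginning of a LoRA run can be reused for the rest of it. We determine how much of their accuracy must survive under gradient flow in two linear regression models. In the aligned rank-one model, where the initial input direction already fits a scalar target, we construct runs whose leading first-half directions miss a fraction $q\to0$ of the early hidden energy. Over the whole run they miss at least $q^{1/3}$, up to logarithmic factors. A matching guarantee holds when progress is measured by the clock $\int\|B_t\|^2dt$. If this clock grows by a factor $\rho$, the sharp exponent is $\frac2\pi\arcsin\frac1\rho$, uniformly over dimensions, feature spectra, and target scales. No forecaster working from adversarially perturbed early checkpoints improves this exponent, even with half of all input directions. Training time cannot replace the clock in this model. With whitened features and orthonormal initial rows, however, we prove a bound with the same exponent in training time for every rank and target. Its prefactor depends on the rank, target norm, and initial overlap, and its exponent is sharp at rank one.

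## 1 INTRODUCTION

Low-rank adaptation (LoRA) trains a weight correction $BA$ of small rank (Hu et al., 2022). The input directions of this correction move during training, so describing a whole run can take more directions than describing one checkpoint. Anonymous (2027) formalize this through the subspace shared by a training path. They show that a rank-one run can use every direction outside its initialization, while their measured language-model runs concentrate in a few directions.

A subspace fitted to the complete path is available only after training. Any use during training must rely on an earlier fit. In the experiments of Anonymous (2027), first-half directions capture 96.7–98.7% of later state energy. Their theory does not predict this number, because their transfer inequality, Equation (13), contains the unknown late residual. It gives a guarantee when the late residual fraction is no larger than the early one, a condition met by three of their 480 measured paths. We ask: *what is the best guarantee on the later error of a subspace that follows from its early error?*

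Neither exact rank nor spectral concentration answers this question. A direction can have negligible energy in the fitting window and much more afterward. For sums of decaying exponentials, analytic continuation limits such growth (Brown & Grabovsky, 2024). LoRA dynamics are nonlinear, and the subspace is itself selected from the path. An upper bound must handle the coupling of the factors. A lower bound must defeat the principal directions of an actual run.

Our analysis of the aligned model separates the two factors. After a change of time, the hidden input path is the convolution of a linear regression path with one scalar kernel. We prove that this kernel is positive and decreasing. Those properties let us remove the kernel, continue the linear path analytically, and restore the kernel. Its size cancels from the resulting bounds.

We make three contributions, all for gradient flow with fixed features:

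- In the aligned rank-one model, we show that an early principal subspace can lose a power of its accuracy, and we prove a dimension-free guarantee with the same exponent (Sections 3.1 and 3.2).
- In the same model, we show that this exponent is minimax optimal among all forecasters that observe inexact checkpoints (Section 3.3).
- We show that training time alone gives no guarantee with anisotropic features. With whitened features, it gives the same exponent at every rank, with an initialization-dependent prefactor (Section 4).

## 2 Related Work

**Shared subspaces and trajectory reuse.** We take the hidden path, the aligned model, and the transfer diagnostic from Anonymous (2027). Our main example extends the four-dimensional instance in their Appendix B.5. Wei et al. (2026) and Chen et al. (2026) extrapolate language-model training from low-rank descriptions of early checkpoints. Piontkovskaia & Nikolenko (2026) measure how much of a LoRA displacement a trajectory prefix captures, and Liu et al. (2026) analyze subspace rotation between adjacent updates. We study worst-case transfer over a window comparable in length to the observed history.

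**Stable extrapolation.** The closest mathematical result is due to Brown & Grabovsky (2024). They show that completely monotone functions agreeing to relative error $\varepsilon$ in $L^2(0,1)$ can differ at $\rho>1$ by $\varepsilon^{\gamma+o(1)}$, and no more, where $\gamma=\frac2\pi\arcsin\frac1\rho$. The exponent for that scalar problem is theirs. The use of harmonic measure to obtain such powers is classical (Ransford, 1995; Trefethen, 2020). Our contribution is to establish the exponent for nonlinear factor dynamics, identify the clock in which it holds, and prove it sharp for principal subspaces and arbitrary subspace forecasters.

**Snapshot approximation and factor dynamics.** Standard error bounds for proper orthogonal decomposition concern the interval containing the snapshots (Kunisch & Volkwein, 2001; García-Archilla & Novo, 2024). Our bounds concern later times. We use a standard positivity argument for decreasing memory kernels (see Gripenberg et al., 1990) and the known linearization of whitened two-layer dynamics (Tarmoun et al., 2021; Dominé et al., 2025). The example in Section 4.1 uses the change of direction after small initialization described by Atanasov et al. (2022). We derive the forms needed here in the appendices.

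## 3 Early Fit and Later Error

Comparing two training windows requires a common measure of what a subspace misses. Let $A\in\mathbb R^{r\times d}$ and $B\in\mathbb R^{o\times r}$ follow gradient flow on $\frac1{2n}\|XA^\top B^\top-Y\|_F^2$ from $A_0$ and $B_0=0$. Write $\mathcal H=X^\top X/n$ and $Q=I-A_0^\dagger A_0$. The hidden map and its path Gram matrix are

$$M(t)=B_tA_tQ,\qquad G_T=\int_0^T M(t)^\top M(t)\,dt .$$

**Definition 1** (Missed energy)**.** *For an orthogonal projector $P$ and $G_T\ne0$, set*

$$\mathcal E_T(P)=\frac{\operatorname{tr}((I-P)G_T)}{\operatorname{tr}G_T}.$$

*Given a fitting time $T_1$, let $P_k$ project onto $k$ leading eigenvectors of $G_{T_1}$.*

The *aligned model* has $r=o=1$, $\mathcal H\succ0$, $A_0=v^\top$ with $\|v\|=1$, and $Y=\delta Xv$ with $\delta>0$. With $A=a^\top$ and $B=b$, the flow is

$$\dot a=b\,\mathcal H(\delta v-ba),\qquad \dot b=a^\top\mathcal H(\delta v-ba).\tag{1}$$

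We assume that $v$ is not an eigenvector of $\mathcal H$, since otherwise the hidden path vanishes. Define the *clock* and the *transfer exponent* by

$$\tau(t)=\int_0^t b(t')^2\,dt',\qquad \gamma=\gamma(\rho)=\frac2\pi\arcsin\frac1\rho\quad(\rho>1).$$

In particular, $\gamma(2)=1/3$. Throughout, $C$ denotes an absolute constant, while $c_\rho,C_\rho>0$ depend only on $\rho$.

### 3.1 An Early Principal Subspace Can Lose a Power

One might hope that doubling the horizon multiplies the missed energy by at most a constant. This fails for equally spaced feature eigenvalues and a unit target.

**Theorem 1** (Loss of a power)**.** *Fix $\rho>1$. For every sufficiently large integer $\ell$, consider the aligned flow with*

$$d=\ell^4,\qquad \mathcal H=\operatorname{diag}(1,\dots,d),\qquad v=d^{-1/2}(1,\dots,1)^\top,\qquad\delta=1.\tag{2}$$

*Define $T_1,T_\rho$ by $\tau(T_1)=1/\ell$ and $\tau(T_\rho)=\rho/\ell$. Then $T_\rho\le\rho T_1$, and there is a budget $k$ for which $q=\mathcal E_{T_1}(P_k)$ satisfies $0<q\le e^{-c_\rho\ell}$ and*

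$$\mathcal E_{T_2}(P_k)\ge\frac{q^{\gamma}}{\log^C(1/q)}\qquad\text{for all }T_2\in[T_\rho,\rho T_1].$$

Taking $T_2=2T_1$ gives the cube-root loss. The dimension and condition number are only polylogarithmic in $1/q$. The whole-path fraction is a weighted average of the early and late fractions, so the lower bound also applies to the late fraction alone.

The proof builds a polynomial in $e^{-\tau}$ that oscillates at exponentially small amplitude during the fitting window and then grows. Its coefficients define a hidden input direction. Expanding that direction in the early eigenbasis shows that some principal direction must grow similarly. Appendix C gives the proof.

### 3.2 A Matching Dimension-Free Guarantee

Other spectra or larger targets might produce a greater loss. The next result shows that, at a given clock ratio, they cannot lower the exponent.

**Theorem 2** (Transfer guarantee)**.** *In any aligned flow, suppose $0<T_1<T_2$ and $\tau(T_2)\le\rho\,\tau(T_1)$. For every orthogonal projector $P$ and $q\in(0,1]$,*

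$$\mathcal E_{T_1}(P)\le q\quad\Longrightarrow\quad\mathcal E_{T_2}(P)\le C_\rho\,q^{\gamma}\log^7(e/q).$$

The constant is independent of $d$, $\mathcal H$, $v$, $\delta$, $T_1$, and $P$. Both errors are relative to hidden energy, so the bound applies even when the hidden component is a tiny part of the update. The clock requires only the saved output factor. Appendices A and B contain the proof.

### 3.3 A Sharp Frontier for Subspace Forecasting

Theorem 1 concerns one fitting rule. A forecaster could instead extrapolate the path or retain many extra directions. We allow both in the following information model.

An instance is an aligned flow in $\mathbb R^D$ with times $T_1<T_2$ satisfying $\tau(T_2)\le\rho\tau(T_1)$ and $\mathcal E_{T_1}(P_k)\le\varepsilon^2$. The forecaster observes a curve $\widetilde M$ with

$$\int_0^{T_1}\|\widetilde M(t)-M(t)\|_F^2\,dt\le\varepsilon^2\operatorname{tr}G_{T_1}.\tag{3}$$

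It also knows $v,\delta,T_1,T_2$, the eigenvalues of $\mathcal H$, and the entire past and future of $b$ and of the loss. It does not see the features. It returns a possibly random orthogonal projector $P$ of rank at most $D/2$. Let $\mathcal R$ be the minimax value of $\mathbb E\,\mathcal E_{T_2}(P)$, with the worst case taken over instances and observations satisfying (3).

**Theorem 3** (Forecasting frontier)**.** *Fix $\rho>1$. For all sufficiently small $\varepsilon$ and all $\log^4(1/\varepsilon)\le k\le D/2$,*

$$\frac{\varepsilon^{2\gamma}}{\log^C(1/\varepsilon)}\le\mathcal R\le C_\rho\,\varepsilon^{2\gamma}\log^7(1/\varepsilon).$$

*The $k$ leading directions of the observed path attain the upper bound. The lower bound holds on instances whose condition number and exact hidden path dimension are at most $\log^4(1/\varepsilon)$.*

On these instances, polylogarithmically many directions chosen in hindsight give zero error. A forecaster cannot improve the exponent with $D/2$ directions, however large $D$ is.

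## 4 From the Factor Clock to Training Time

Experiments usually specify their windows in steps. We now examine when elapsed time can take the place of the clock.

### 4.1 Training Time Alone Gives No Guarantee

In the aligned model, $b$ increases, so the clock ratio is always at least the time ratio. The difference can be large enough to destroy transfer.

**Proposition 1** (Failure after a short extension)**.** *For every $\eta\in(0,1/2)$, there is an aligned flow with $d=3$ and $\delta=1$, and a fitting time $T_1$, such that*

$$\mathcal E_{T_1}(P_1)\le\eta,\qquad\mathcal E_{(1+\eta)T_1}(P_1)\ge1-\eta .$$

This run spends the fitting window on a plateau, moving in one hidden direction. After leaving the plateau, it turns to a nearly orthogonal direction (Appendix D.1).

### 4.2 Whitening Restores the Exponent at Every Rank

The preceding example relies on anisotropic features. For whitened features, we can use training time and drop the restrictions on rank, output dimension, and alignment.

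Assume $\mathcal H=I$ and $A_0A_0^\top=I_r$, and put $W=Y^\top X/n$. Let the columns of $Z\in\mathbb R^{d\times r}$ be orthonormal leading eigenvectors of $W^\top W$. Assume $A_0Z$ is invertible, and define

$$\chi=(1+2\|W\|_2)\,\|(A_0Z)^{-1}\|_F .$$

**Theorem 4** (Transfer with whitened features)**.** *Under these assumptions, let $T\ge1$, $\rho>1$, and $\varepsilon\in(0,1]$. If an orthogonal projector $P$ satisfies $T^{-1}\int_0^T\|M(t)(I-P)\|_F^2\,dt\le\varepsilon^2$, then*

$$\sup_{T\le t\le\rho T}\|M(t)(I-P)\|_F\le C_\rho\,\chi^{2r+2}\,\varepsilon^{\gamma}\log^{7/2}(e/\varepsilon).$$

*Already for $r=1$, no larger exponent is valid with any fixed powers of $\chi$ and $\log(e/\varepsilon)$.*

This bound concerns absolute error. It is uniform in $T$ and needs no spectral gap. If $A_0$ is uniformly distributed and independent of $W$, then $\|(A_0Z)^{-1}\|_F\le3r^2\sqrt d\,\alpha^{-3/2}$ with probability at least $1-\alpha$. Appendix D.2 proves these statements.

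## 5 Discussion and Conclusion

In the two models studied here, early accuracy controls later accuracy through a power that cannot be improved. Doubling the appropriate clock costs a cube root in the worst case. For aligned rank-one training, the growth of the output factor sets that clock, and elapsed time can be arbitrarily misleading.

The upper bounds concern gradient flow. Theorem 1 and Proposition 1 also hold for gradient descent with a sufficiently small, instance-dependent step, since the iterates converge uniformly on bounded time intervals. An upper bound at a fixed step would need an additive term: in Theorem 1 of Anonymous (2027), a subspace can contain the first few checkpoints exactly and miss the next.

We have not optimized the logarithms or the power of $\chi$. The results identify worst-case exponents as the early error tends to zero, and they do not give numerical certificates at a 99% threshold. They also do not cover AdamW, or general targets with anisotropic features.

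## REFERENCES

Anonymous. Beyond adapter rank: The shared-subspace complexity of LoRA training. Submission to ICLR, 2027.

A. Atanasov, B. Bordelon, and C. Pehlevan. Neural networks as kernel learners: The silent alignment effect. In *ICLR*, 2022.

H. J. Brown and Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178, 2024.

Z. Chen, T. Qian, W. X. Zhao, and J.-R. Wen. Low-rank optimization trajectories modeling for LLM RLVR acceleration. arXiv:2604.11446, 2026.

C. Dominé et al. From lazy to rich: Exact learning dynamics in deep linear networks. In *ICLR*, 2025.

B. García-Archilla and J. Novo. Pointwise error bounds in POD methods without difference quotients. arXiv:2407.17159, 2024.

G. Gripenberg, S.-O. Londen, and O. Staffans. *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. In *ICLR*, 2022.

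K. Kunisch and S. Volkwein. Galerkin proper orthogonal decomposition methods for parabolic problems. *Numerische Mathematik*, 90, 2001.

C. Liu, Z. Wang, Y. Dong, and Q. Lei. Spectral and subspace dynamics of LoRA in supervised fine-tuning and reinforcement learning. arXiv:2611.08414, 2026.

I. Piontkovskaia and S. Nikolenko. Recoverable but not stationary: Local linear structures in weights and activations. arXiv:2606.10929, 2026.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

S. Tarmoun, G. França, B. Haeffele, and R. Vidal. Understanding the dynamics of gradient flow in overparameterized linear models. In *ICML*, 2021.

L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 60, 2020.

Z. Wei, X. Zhu, W.-L. Chen, C. Huang, J. Huang, and Y. Meng. You only need minimal RLVR training: Extrapolating LLMs via rank-1 trajectories. arXiv:2605.21468, 2026.

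# A Factor Dynamics as a Memory Equation

The upper and lower bounds in Section 3 use the same representation of the aligned path. We establish monotonicity of the output factor, derive the representation, and bound its memory operator.

### A.1 The Output Factor Increases

The flow (1) conserves $\|a\|^2-b^2$. Its loss is nonincreasing, which bounds $\|ba\|$. The solution is therefore bounded and exists for all time.

**Lemma 1.** *For all $t>0$, we have $\dot b>0$ and $0<b<\delta$. This does not require $\|v\|=1$.*

*Proof.* Work in an eigenbasis of $\mathcal H$, with eigenvalues $\lambda_i$. For $\lambda\ge0$, define

$$\partial_tp=\lambda b(\delta-bp),\qquad p(\lambda,0)=1,\qquad\psi=\delta-bp .$$

A subscript $i$ denotes evaluation at $\lambda_i$. Then $a_i=v_ip_i$ and $\dot b=\sum_iv_i^2\lambda_ip_i\psi_i$. Also $\partial_t\psi=-\dot bp-\lambda b^2\psi$. Integrating factors give

$$e^{\lambda\tau}p=1+\lambda\delta\int_0^tb\,e^{\lambda\tau}\,dt',\qquad e^{\lambda\tau}\psi=\delta-\int_0^t\dot b\,e^{\lambda\tau}p\,dt'.\tag{4}$$

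Initially $\dot b=\delta v^\top\mathcal Hv>0$. Suppose $\dot b$ has a first zero $t_0$. On $(0,t_0]$, the first expression in (4) is positive and strictly increasing in $\lambda$. The second is therefore strictly decreasing in $\lambda$.

At least two distinct eigenvalues have $v_i\neq0$, so the corresponding $\psi_i(t_0)$ do not all vanish. Since $\dot b(t_0)=0$, they take both signs. Hence there is $\lambda_*$ with $(\lambda_i-\lambda_*)\psi_i(t_0)\le0$ for all $i$. Differentiating $\dot b$ and using $\dot b(t_0)=0$ gives

$$\ddot b(t_0)=b\sum_iv_i^2\lambda_i^2\psi_i^2-b^2\sum_iv_i^2\lambda_i(\lambda_i-\lambda_*)p_i\psi_i>0 .$$

A first zero reached from above requires $\ddot b(t_0)\le0$, a contradiction.

Thus $\dot b>0$, and at each time some $\psi_i$ is positive. Monotonicity in (4) then gives $\delta-b=\psi(0,t)>0$. □

In particular, $\tau$ is a convex increasing bijection of $[0,\infty)$.

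### A.2 An Exact Convolution

Fix $T_1$, write $\tau_1=\tau(T_1)$, and use $s=\tau(t)/\tau_1$ as the time variable. Define

$$y(s)=Qa(t),\qquad\varphi(s)=\frac{\delta}{b(t)}-1,\qquad F(z)=Q(I-e^{-z\tau_1\mathcal H})v .$$

By Lemma 1, $\varphi$ is positive and decreasing. It is integrable at zero, because

$$m:=\int_0^1\varphi(s)\,ds=\frac1{\tau_1}\int_0^{T_1}b(\delta-b)\,dt<\infty.\tag{5}$$

Equation (1) gives $\frac d{dt}(a-v)=-b^2\mathcal H(a-v)+b(\delta-b)\mathcal Hv$. Variation of constants, $Qv=0$, and $b^2dt=\tau_1ds$ yield

$$y=\varphi*F',\qquad G_T=\tau_1\int_0^{\tau(T)/\tau_1}y(s)y(s)^\top ds,\tag{6}$$

where $(\varphi*f)(s)=\int_0^s\varphi(u)f(s-u)\,du$. For complex $z$, the variance identity gives

$$\|F(z)\|^2=\sum_{i<j}v_i^2v_j^2\,\big|e^{-z\tau_1\lambda_i}-e^{-z\tau_1\lambda_j}\big|^2.\tag{7}$$

### A.3 Removing and Restoring the Kernel

The next two inequalities involve the same kernel mass $m$. This is why the final constants do not depend on the target or the spectrum.

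**Lemma 2.** *Let $S\ge1$, and let $f$ be a vector-valued $C^1$ function on $[0,S]$ with $f(0)=0$. Then*

$$\|\varphi*f'\|_{L^2(0,S)}\ge\frac m{6S}\|f\|_{L^2(0,S)},\tag{8}$$

$$\|\varphi*f'\|_{L^2(1,S)}\le m\Big(\sqrt S\sup_{[1/2,S]}\|f'\|+4\|f\|_{L^2(0,S)}\Big).\tag{9}$$

*Proof.* Define a positive measure on $(0,S]$ by $\nu([s,S])=\varphi(s)$. Then $\int u\,d\nu=\int_0^S\varphi$, which is finite and at least $m$. Extend $f$ by zero to negative arguments. Fubini's theorem gives

$$(\varphi*f')(s)=\int\big(f(s)-f(s-u)\big)\,d\nu(u).$$

Let $\langle\cdot,\cdot\rangle_*$ be the $L^2(0,S)$ inner product with weight $e^{-2s/S}$. Since $\|f(\cdot-u)\|_*\le e^{-u/S}\|f\|_*$,

$$\langle f,\varphi*f'\rangle_*\ge\|f\|_*^2\int(1-e^{-u/S})\,d\nu(u)\ge\frac m{2S}\|f\|_*^2 .$$

Cauchy–Schwarz and $e^{-1}\|\cdot\|_{L^2}\le\|\cdot\|_*\le\|\cdot\|_{L^2}$ prove (8).

For (9), split the integral at $u=1/2$. When $s\ge1$, the part with $u<1/2$ has norm at most $m\sup_{[1/2,S]}\|f'\|$. The remaining measure has mass $\varphi(1/2)\le2m$, and each difference has $L^2$ norm at most $2\|f\|_{L^2(0,S)}$. □

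Equations (6)–(8) also show that $\operatorname{tr}G_T>0$ for every $T>0$.

# B Proof of the Transfer Guarantee

Once the kernel is removed, the residual is holomorphic. We first bound the continuation of such a function and then apply the bound to $(I-P)F$.

### B.1 Continuation from the Fitting Window

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Suppose $g$ is holomorphic near $\{\Re w\ge0\}$ with values in a finite-dimensional Hilbert space. If $\|g\|\le\Lambda$ there and $\|g\|\le\varepsilon$ on $[0,1]$, with $\varepsilon\le1\le\Lambda$, then for $\Re w>0$,

$$\|g(w)\|\le\Lambda\varepsilon^{\mu(w)},\qquad\mu(w)=\frac2\pi\Re\arcsin\frac1w=\frac2\pi\arcsin\frac{|w+1|-|w-1|}{2|w|}.\tag{10}$$

Here $\log\|g\|$ is subharmonic, and $\mu$ is the bounded harmonic function on the slit half-plane with boundary values one on $(0,1]$ and zero on the imaginary axis.

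**Lemma 3.** *Let $f$ be a vector- or matrix-valued holomorphic function on $\Re z>0$, with the Euclidean or Frobenius norm. Suppose $\|f(z)\|\le|z|\theta^{-3/2}$ whenever $\Re z\ge\theta$ and $0<\theta\le1$. If $\|f\|_{L^2(0,1)}\le\varepsilon$ with $\varepsilon\in(0,1]$, then*

$$\sup_{[1/2,\rho]}\big(\|f\|+\|f'\|\big)\le C_\rho\,\varepsilon^\gamma\log^{7/2}(e/\varepsilon).$$

*Proof.* Set $\theta=1/(8\log(e/\varepsilon))$ and $K(z)=\int_\theta^zf$. Cauchy–Schwarz gives $\|K\|\le\varepsilon$ on $[\theta,1]$. Integration along a segment gives $\|K(z)\|\le|z|^2\theta^{-3/2}$ for $\Re z\ge\theta$. Apply (10) to $K(z)/(1+z)^2$ in the variable $w=(z-\theta)/(1-\theta)$:

$$\|K(z)\|\le|1+z|^2\,\theta^{-3/2}\,\varepsilon^{\mu(w)}.$$

Let $x\in[1/2,\rho]$ and $|z-x|\le\theta$. Then $\Re w\ge1/4$ and $|w-x|\le C_\rho\theta$. The last fraction in (10) is nonnegative and Lipschitz on $\Re w\ge1/4$. At $x$ it equals $\min(1,1/x)\ge1/\rho$. Since $\arcsin$ is Lipschitz on $[0,1/\rho]$, we obtain $\mu(w)\ge\gamma-C_\rho\theta$.

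As $\varepsilon^{-\theta}\le e^{1/8}$, this gives $\|K(z)\|\le C_\rho\theta^{-3/2}\varepsilon^\gamma$ on the disk. Cauchy's estimates for $K'(x)$ and $K''(x)$ complete the proof. □

### B.2 Proof of Theorem 2

For $0<s\le\Re z$ and $0\le\lambda\le\lambda'$,

$$|e^{-z\lambda}-e^{-z\lambda'}|\le|z|\int_\lambda^{\lambda'}e^{-su}\,du=\frac{|z|}s\,(e^{-s\lambda}-e^{-s\lambda'}).$$

By (7), $s\|F(z)\|\le|z|\,\|F(s)\|$. Square this inequality and integrate over $s\in(0,\theta)$, where $\theta\le\min(1,\Re z)$. The result is

$$\|F(z)\|\le\sqrt3\,|z|\,\theta^{-3/2}\|F\|_{L^2(0,1)}.$$

Put $N=\|y\|_{L^2(0,1)}$. Apply (8) with $S=1$ to $F$ and to $(I-P)F$. By (6) and the hypothesis,

$$\|F\|_{L^2(0,1)}\le6N/m,\qquad\|(I-P)F\|_{L^2(0,1)}\le6\sqrt q\,N/m .$$

Thus $f=m(I-P)F/(6\sqrt3N)$ satisfies Lemma 3 with $\varepsilon=\sqrt q$. Inequality (9) with $S=\rho$ now gives

$$\|(I-P)y\|_{L^2(1,\rho)}\le C_\rho N\,q^{\gamma/2}\log^{7/2}(e/q).$$

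Square, add the early residual of at most $qN^2$, and divide by $\operatorname{tr}G_{T_2}/\tau_1\ge N^2$. □

# C Proofs of the Lower Bounds

We now construct one input direction with nearly extremal growth. Throughout this appendix, the problem is (2), $\tau_1=1/\ell$, and $\varepsilon_\ell=e^{-\pi\ell/2}$. We write $x\lesssim y$ if $x\le\ell^Cy$ for an absolute $C$ and all $\ell$ beyond a threshold depending on $\rho$.

### C.1 An Extremal Direction

**Lemma 4.** *There is a unit vector $u\perp v$ such that $f(s)=u^\top F(s)$ satisfies $|f'|\lesssim\varepsilon_\ell$ on $[0,1]$ and $|f|\gtrsim\varepsilon_\ell^\gamma$ on $[\rho-1/\ell,\rho]$.*

*Proof.* On $\Re w>0$, define

$$\Phi(w)=\varepsilon_\ell\cosh\big(\ell\arccos(1/w)\big).$$

The two boundary values of $\arccos(1/w)$ along $(0,1]$ differ by a sign. Since $\cosh$ is even, $\Phi$ is holomorphic across this slit. The real part of $\arccos(1/w)$ lies in $[0,\pi/2]$, so $|\Phi|\le1$.

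For $w=1/\cosh\vartheta\in(0,1]$, we have $\Phi=\varepsilon_\ell\cos(\ell\vartheta)$. Using $|\sin\ell\vartheta|\le\ell\sinh\vartheta$ for $\vartheta\ge0$, we obtain

$$|\Phi(w)|\le\varepsilon_\ell,\qquad|\Phi'(w)|\le\varepsilon_\ell\ell^2/w^2\qquad(0<w\le1).\tag{11}$$

The inequality $\cosh x\ge e^x/2$ gives

$$\Phi(w)\ge\tfrac12e^{-\ell\arcsin(1/w)}\qquad(w\ge1).\tag{12}$$

The map $w(x)=(1+\ell^2(1-x))/(\ell+1)$ sends the disk $|x|<1+\ell^{-2}$ into the right half-plane. The Taylor coefficients $c_j$ of $\Phi\circ w$ at zero are therefore real, with $|c_j|\le(1+\ell^{-2})^{-j}$. Let $\Psi$ be its Taylor polynomial of degree $d-2$. On $|x|\le1$, the truncation error and its derivative are at most

$$\sum_{j\ge\ell^4-1}(1+j)(1+\ell^{-2})^{-j}\le\varepsilon_\ell$$

for large $\ell$. Define $\tilde u\in\mathbb R^d$ by

$$\sum_{j=1}^d\tilde u_jx^j=x(1-x)\Psi(x).$$

Evaluation at $x=1$ shows $\tilde u\perp v$. Each coordinate has size at most two, so $\|\tilde u\|\lesssim1$. Since $w(-1)\ge\ell$, (12) bounds $\Psi(-1)$ below by a positive constant. Evaluation at $x=-1$ then gives $\|\tilde u\|\gtrsim1$. For $u=\tilde u/\|\tilde u\|$,

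$$f(s)=-\frac{x(1-x)\Psi(x)}{\sqrt d\,\|\tilde u\|},\qquad x=e^{-s/\ell}.$$

For $s\in[0,1]$, we have $1/(\ell+1)\le w(x)\le1$ and $|dw/ds|\le1$. The derivative bound follows from (11). For $s\in[\rho-1/\ell,\rho]$, we have $w(x)=\rho+O_\rho(1/\ell)$ and $x(1-x)\gtrsim1$. Then (12) gives $\Psi(x)\ge c_\rho\varepsilon_\ell^\gamma-\varepsilon_\ell$. Since $\gamma<1$, the lower bound follows. □

### C.2 The Direction Along the Nonlinear Path

Lemma 4 concerns the linear path $F$. The convolution carries both of its estimates to the trained adapter.

**Lemma 5.** *We have $T_\rho\le\rho T_1$, and $G_{T_1}$ is positive definite on $v^\perp$. Moreover,*

$$1\lesssim\operatorname{tr}G_{T_1}\le\operatorname{tr}G_{\rho T_1}\lesssim1,\qquad u^\top G_{T_1}u\lesssim\varepsilon_\ell^2,\qquad u^\top G_{T_\rho}u\gtrsim\varepsilon_\ell^{2\gamma}.$$

*Proof.* Convexity of $\tau$ gives $T_\rho\le\rho T_1$. For nonzero $x\perp v$, the function $x^\top F$ is a nontrivial combination of distinct exponentials. Equations (6) and (8) therefore give $x^\top G_{T_1}x>0$.

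Lemma 1 and the conservation law give $b<1$ and $\|a\|^2<2$. On this region, the vector field (1), divided by $d$, is bounded and Lipschitz with absolute constants. Since $\dot b(0)=(d+1)/2$, there is an absolute $c\in(0,1)$ such that $\dot b\ge d/4$ and $b\le1/2$ on $[0,c/d]$. Thereafter $b\ge c/4$ by monotonicity. It follows that $1/\ell\le T_1\le C/\ell$, and (5) gives $1\lesssim m\lesssim1$.

The term $(i,j)=(1,2)$ in (7) gives $\|F\|_{L^2(0,1)}\gtrsim1$. By (6) and (8), $\operatorname{tr}G_{T_1}\gtrsim1$. Also $\|M\|_F^2\le2$, so $\operatorname{tr}G_{\rho T_1}\le2\rho T_1\lesssim1$.

Finally, $u^\top y=\varphi*f'$. On $[0,1]$, its size is at most $m\sup_{[0,1]}|f'|\lesssim\varepsilon_\ell$. Inequality (8) with $S=\rho$ and Lemma 4 give $\|u^\top y\|_{L^2(0,\rho)}\gtrsim\varepsilon_\ell^\gamma$. Equation (6) converts these into the last two claims. □

### C.3 Proof of Theorem 1

Let $g_1,\dots,g_d$ be an orthonormal eigenbasis of $G_{T_1}$, with decreasing eigenvalues $\sigma_j^2$. Write $u=\sum_j\alpha_jg_j$ and $\beta_j=(g_j^\top G_{T_\rho}g_j)^{1/2}$. Lemma 5 and the triangle inequality give

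$$|\alpha_j|\sigma_j\lesssim\varepsilon_\ell,\qquad\beta_j\lesssim1,\qquad\sum_j|\alpha_j|\beta_j\gtrsim\varepsilon_\ell^\gamma .$$

There are only $\ell^4$ terms, so some $j$ satisfies $|\alpha_j|\beta_j\gtrsim\varepsilon_\ell^\gamma$. For this index, $\varepsilon_\ell^\gamma\lesssim|\alpha_j|\le1$. Hence

$$\sigma_j\lesssim\varepsilon_\ell^{1-\gamma},\qquad\beta_j\gtrsim\frac{\varepsilon_\ell^\gamma}{|\alpha_j|}\ge\Big(\frac{\varepsilon_\ell}{|\alpha_j|}\Big)^\gamma\gtrsim\sigma_j^\gamma .$$

Since $\beta_j>0$, the vector $g_j$ is not $\pm v$, so $\sigma_j>0$.

Take $k=j-1$. Then $0<q\lesssim\sigma_j^2$, which implies $q\le e^{-c_\rho\ell}$. The projector $P_k$ discards $g_j$, and $G_{T_2}\succeq G_{T_\rho}$. Therefore

$$\mathcal E_{T_2}(P_k)\ge\frac{\beta_j^2}{\operatorname{tr}G_{\rho T_1}}\gtrsim\sigma_j^{2\gamma}\gtrsim q^\gamma .$$

As $\ell\le c_\rho^{-1}\log(1/q)$, the suppressed factor is at most $\log^C(1/q)$ for large $\ell$, after increasing $C$. □

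### C.4 Proof of Theorem 3

**Upper bound.** Let $\widetilde P$ project onto $k$ leading directions of the observed path. Take all norms in $L^2(0,T_1)$. Optimality of $\widetilde P$ and (3) give

$$\|M(I-\widetilde P)\|\le\|\widetilde M(I-P_k)\|+\varepsilon\|M\|\le3\varepsilon\|M\|.$$

Apply Theorem 2 with $q=9\varepsilon^2$.

**Lower bound.** By Lemma 5, $u^\top G_{T_1}u\le(\ell^C\varepsilon_\ell)^2\operatorname{tr}G_{T_1}$. Choose the least sufficiently large $\ell$ with $\ell^C\varepsilon_\ell\le\varepsilon$. As $\varepsilon\to0$, we have $\ell\sim\frac2\pi\log(1/\varepsilon)$ and $\varepsilon_\ell\gtrsim\varepsilon$. In particular, $4d\le\log^4(1/\varepsilon)\le k$.

Embed (2) in $\mathbb R^D$ with feature second moment $\mathcal H\oplus I$. For each $i>d$ and each sign, let $R_{i,\pm}$ exchange $u$ with the coordinate vector $\pm e_i$ and fix the orthogonal complement of their span. This map fixes $v$. Conjugating the second moment by it gives an aligned problem with the same spectrum, output factor, and loss curve. Its hidden path is

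$$M_{i,\pm}(t)=M(t)(I-uu^\top)\pm(M(t)u)\,e_i^\top .$$

Set $T_2=T_\rho$. Every such path has exact dimension below $d\le k$, so it is an admissible instance, and its condition number is $d$. The single curve $\widetilde M=M(I-uu^\top)$ satisfies (3) for all of them. The forecaster's output therefore has the same law on every member.

Fix a projector $P$ of rank at most $D/2$. Averaging over the sign removes the cross term. The mean missed energy is then at least

$$u^\top G_{T_\rho}u\cdot\frac1{D-d}\sum_{i>d}\|(I-P)e_i\|^2\ \ge\ u^\top G_{T_\rho}u\,\Big(1-\frac{D/2}{D-d}\Big)\ \ge\ \frac13\,u^\top G_{T_\rho}u .$$

Average over the forecaster's randomness and divide by the common trace. By Lemma 5, some member has expected missed fraction $\gtrsim\varepsilon_\ell^{2\gamma}\gtrsim\varepsilon^{2\gamma}$. □

# D Proofs for Transfer in Training Time

We first construct the plateau example and then treat whitened features.

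### D.1 Proof of Proposition 1

We choose a large $K$, then a small $\kappa$, then a small $\xi$ with $\xi\|w\|\le\kappa$, where

$$w=(1,K)^\top,\qquad\Lambda=\operatorname{diag}(1,K^{-2}),\qquad v=\big(\sqrt{1-\xi^4\|w\|^2},\ \xi^2w\big).$$

The cosine of the angle between $w$ and $\Lambda w$ is $2K/(1+K^2)\le2/K$. Temporarily take $\mathcal H=0\oplus\Lambda$, so the first coordinate of $a$ is constant. Substitute $a=(v_1,\xi\bar a)$, $b=\xi\bar b$, and $\bar t=\xi^2t$. The flow becomes

$$\bar a'=\bar b\,\Lambda(w-\bar b\bar a),\qquad\bar b'=\bar a^\top\Lambda(w-\bar b\bar a),\qquad\bar a(0)=\xi w,\quad\bar b(0)=0 .$$

Lemma 1 applies to this two-dimensional system, so $\bar b$ increases. Also $\|\bar a\|^2=\bar b^2+\xi^2\|w\|^2$. The loss $\bar{\mathcal L}=\frac12(w-\bar b\bar a)^\top\Lambda(w-\bar b\bar a)$ satisfies

$$\bar{\mathcal L}'\le-\|\bar a'\|^2\le-2K^{-2}\bar b^2\bar{\mathcal L}.\tag{13}$$

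Thus $\bar b\bar a\to w$, and $\bar b$ reaches $\kappa$ at some time $\bar t_1$. Because the origin is an equilibrium, $\bar t_1\to\infty$ as $\xi\to0$. Set $T_1=\bar t_1/\xi^2$.

The hidden map is $M^\top=\xi^2\bar b\,Q(0,\bar a-\xi w)$, and $\|Q(0,x)-(0,x)\|\le\xi^2\|w\|\|x\|$. Below, $o(1)$ refers to $\xi\to0$ with $K,\kappa,\eta$ fixed.

Before $\bar t_1$, we have $\|\bar b\bar a\|\le2\kappa^2$, so

$$\bar a-\xi w=\int_0^{\bar t}\bar b\,\big(\Lambda w+O(\kappa^2)\big).$$

Every nonzero early hidden vector is therefore within angle $O(\kappa^2)+o(1)$ of $(0,\Lambda w)$. The same holds for the range of $P_1$, and $\mathcal E_{T_1}(P_1)=O(\kappa^2)+o(1)$.

On this early interval, $\|\bar b(\bar a-\xi w)\|\le3\kappa^2$. Afterward, (13) gives exponential convergence of $\bar b\bar a$ to $w$, with constants independent of $\xi$. The factor $\bar b$ stays uniformly bounded. Consequently,

$$\frac{G_{(1+\eta)T_1}}{\xi^2\bar t_1}=\eta\,(0,w)(0,w)^\top+O(\kappa^4)+o(1).$$

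It follows that

$$\mathcal E_{(1+\eta)T_1}(P_1)\ge1-4/K^2-O(\kappa^2+\kappa^4/\eta)-o(1).$$

Choose the parameters so that both claimed inequalities are strict. The top early eigenvalue is then simple. By continuous dependence, the inequalities persist when the zero eigenvalue of $\mathcal H$ is replaced by a sufficiently small positive number. □

### D.2 Proof of Theorem 4

**Linearization.** The flow is $\dot A=B^\top(W-BA)$ and $\dot B=(W-BA)A^\top$, and it conserves $AA^\top-B^\top B=I$. Let $\Omega=(W^\top W+I/4)^{1/2}$ have eigenvalues $\omega_1\ge\dots\ge\omega_d\ge1/2$. Note that $2\omega_1\le1+2\|W\|_2\le\chi$. Define

$$h_z(\omega)=\cosh z\omega+\frac{\sinh z\omega}{2\omega},\qquad U=h_t(\Omega)A_0^\top,\qquad V=W\Omega^{-1}\sinh(t\Omega)A_0^\top .$$

Then $\dot U=W^\top V+U/2$ and $\dot V=WU-V/2$. Let $\dot R=-R(B^\top B+I/2)$ with $R(0)=I$, so that $R$ is invertible. The pairs $(UR,VR)$ and $(A^\top,B)$ have the same initial value. Both solve the linear system

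$$\dot X_1=W^\top X_2-X_1B^\top B,\qquad\dot X_2=WX_1-X_2(B^\top B+I).$$

They therefore coincide, and

$$A^\top=UR,\qquad B=Wg_t(\Omega)A^\top,\qquad g_t(\omega)=\frac1{\omega\coth t\omega+1/2}.\tag{14}$$

**Reduction to the row space.** Since $\omega\le\omega\coth t\omega\le\omega+1/t$, the eigenvalues of $g_t(\Omega)$ lie in $[(\chi+1/t)^{-1},1]$. Equation (14) also gives

$$B^\top B\preceq\frac{\omega_1-1/2}{\omega_1+1/2}\,(I+B^\top B),$$

so $1+\|B\|_2^2\le\omega_1+1/2\le\chi$. Let $\Pi_t=A^\top(AA^\top)^{-1}A$ and $J=Q(I-P)$. By (14),

$$Wg_t(\Omega)\Pi_t=B(I+B^\top B)^{-1}A=(I+BB^\top)^{-1}BA .$$

Because $\Omega$ commutes with $W^\top W$, we conclude that

$$\frac{\|W\Pi_tJ\|_F}{\chi+1/t}\le\|M(t)(I-P)\|_F\le\chi\|W\Pi_tJ\|_F.\tag{15}$$

**A bounded holomorphic basis.** For $\Re z\ge0$ and $\omega\ge1/2$,

$$e^{-z\omega}h_z(\omega)=\tfrac12\big(1+\tfrac1{2\omega}\big)+\tfrac12\big(1-\tfrac1{2\omega}\big)e^{-2z\omega}$$

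has modulus between $1/(2\omega)$ and $1$. Set

$$E(z)=h_z(\Omega)A_0^\top(Z^\top A_0^\top)^{-1}\operatorname{diag}\big(h_z(\omega_1),\dots,h_z(\omega_r)\big)^{-1}.$$

In an eigenbasis of $\Omega$ beginning with $Z$, the top block of $E(z)$ is $I_r$. Each remaining entry is the corresponding entry of $E(0)$ multiplied by $h_z(\omega_i)/h_z(\omega_j)$, with $i>r\ge j$. This ratio has modulus at most $2\omega_1$. Hence $\|E(z)\|_F\le\chi$.

For real $t\ge0$, the columns of $E(t)$ span the row space of $A_t$, and $1\le\det(E^\top E)\le\chi^{2r}$. Using transposes without conjugation, define the holomorphic function

$$\Theta(z)=WE\operatorname{adj}(E^\top E)E^\top J .$$

Then $\|\Theta(z)\|_F\le\chi^{2r+1}$, and $\Theta(t)=\det(E^\top E)\,W\Pi_tJ$.

Put $\hat f(z)=z\Theta(Tz)/(2\chi^{2r+1})$, so that $\|\hat f(z)\|_F\le|z|$. For $0<s\le1$, (15) and $T\ge1$ give $\|\hat f(s)\|_F\le\|M(Ts)(I-P)\|_F$. Lemma 3 therefore applies to $\hat f$. For $s\ge1$, (15) gives

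$$\|M(Ts)(I-P)\|_F\le2\chi^{2r+2}\|\hat f(s)\|_F,$$

which proves the bound.

**Sharpness.** Take $d,v,u,f$ from Lemma 4. Set $A_0=v^\top$, $P=I-uu^\top$, and

$$W=\operatorname{diag}\big((\omega_j^2-1/4)^{1/2}\big),\qquad\omega_j=2-\frac j{\ell T},$$

for large $T$. Then $\chi\le5\ell^2$. Fix $s>0$ and let $T\to\infty$. By (14), the direction of $A_{Ts}^\top$ tends to that of $x(s)=(e^{-sj/\ell}v_j)_j$, and $\|B\|^2/\|A\|^2\to3/5$. The conservation law gives $\|B\|\|A\|\to\sqrt{15}/2$. Thus

$$\|M(Ts)(I-P)\|_F\longrightarrow\frac{\sqrt{15}}2\,\frac{|f(s)|}{\|x(s)\|}.$$

On $[0,\rho]$, we have $1\lesssim\|x(s)\|\le1$. By Lemma 4 and bounded convergence, for large $T$ the early root-mean-square error is $\lesssim\varepsilon_\ell$, while the error at $\rho T$ is $\gtrsim\varepsilon_\ell^\gamma$. Since $\varepsilon_\ell$ is exponentially small in $\ell$, no larger exponent is possible. □

**Random initialization.** Write $A_0^\top=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ with $\Gamma\in\mathbb R^{d\times r}$ standard Gaussian. Then

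$$\|(A_0Z)^{-1}\|_F\le\|\Gamma\|_F\,\|(Z^\top\Gamma)^{-1}\|_F .$$

Markov's inequality gives $\|\Gamma\|_F^2\le2dr/\alpha$ with probability at least $1-\alpha/2$. The reciprocal norm of each row of $(Z^\top\Gamma)^{-1}$ is distributed as the absolute value of a standard normal variable. By a union bound, all $r$ rows have norm at most $2r/\alpha$ with probability at least $1-\alpha/2$. Multiplying these estimates gives the bound stated after Theorem 4.
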